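\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[2]{\|#1\|_{L^{#2}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Dimension-free recovery of low rank matrices]{Dimension-free recovery of incoherent low rank matrices from noise that nearly attains its bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke, Vu and Wang proposed that noise added to an $n\times n$ matrix of rank $r$ should act as though the dimension were $r$. In their bounds, $n$ survives through the norm of the noise. We remove it for incoherent matrices and bounded noise that comes close to its bound, by fitting in the maximum norm instead of using the singular value decomposition. The main theorem is deterministic. It rests on an expansion property of the nearly extreme entries of the noise, and the estimator is computed by semidefinite programming.

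For independent noise with as much mass near both ends of its range as a uniform law, up to a constant, the Frobenius error is polynomial in the rank and the incoherence, and independent of $n$ and of the singular values. Almost all of the noise may even be adversarial. The theorem also covers deterministic rounding to nearest at a fixed, sufficiently fine precision, with error $O(\log n)$ rounding units, when the matrix has a randomly perturbed component of rank at least three whose factors have no small rows. Finally, it gives matrix completion under adversarial noise with no dimensional loss and no condition number.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real $n\times n$ matrix of rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>\sigma_{r+1}:=0$ and singular vectors $v_1,\dots,v_r$ (all left or all right). Principal component analysis and low rank approximation need these quantities, usually for large $n$ and small $r$. What is available is a perturbed matrix $Y=A+E$, where $E$ comes from measurement or from rounding.

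We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The letters $C,c$ denote positive absolute constants that may change from line to line, and $n\ge2$.

\subsection{The perturbation problem}

\begin{question}\label{q:main}
How accurately does $Y$ determine the singular values and singular vectors of $A$, and can that accuracy be reached efficiently?
\end{question}

The classical inequalities convert any approximation $\hat A$ of $A$ into an answer. For a nonempty $S\subset\{1,\dots,r\}$, let $V_S$ be the span of the $v_i$ with $i\in S$, and put
\[
\delta_S:=\min\{|\sigma_i-\sigma_j|: i\in S,\ j\in\{1,\dots,r+1\}\setminus S\}.
\]
Hats denote the corresponding objects for $\hat A$.

\begin{theorem}[Weyl, Davis--Kahan, Wedin; see {\cite[Chapters IV and V]{SS}}]\label{thm:classical}
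For every $\hat A$ and $S$,
\[
\max_i|\hat\sigma_i-\sigma_i|\le\|\hat A-A\|,\qquad
\sin\angle(V_S,\hat V_S)\le\frac{3\|\hat A-A\|_F}{\delta_S}.
\]
\end{theorem}

\subsection{The random setting}
Suppose that the entries of $E$ are independent, centered and bounded. Let $v_1'$ be the first singular vector of $Y$, and let $\delta=\sigma_1-\sigma_2$ exceed a suitable constant. O'Rourke, Vu and Wang \cite{OVW} proved that, with probability at least $1-\eps$,
\begin{equation}\label{eq:ovw}
\sin\angle(v_1,v_1')\le C_0\left(\frac{\sqrt r}{\delta}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta}\right).
\end{equation}
They were guided by a heuristic of Vu, according to which the true dimension of the problem is the rank. The first term expresses this idea. The other two still involve $n$, since $\|E\|$ is typically of order $\sqrt n$, and it is argued in \cite{OVW} that $A$ appears to be lost once $\|E\|$ is much larger than $\sigma_1$. For Gaussian noise, the second term is indeed unavoidable for every estimator \cite{CZ}.

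We show that bounded noise can behave quite differently, if one is willing to use singular vectors other than those of $Y$. Some restriction on $A$ is needed. When $A$ has a single nonzero row, each entry of that row is seen only once, and uniform noise forces an error of order $\sqrt n$.

For an integer $d\ge1$, we call $A$ \emph{$d$-incoherent} if every vector $z$ in its row space or column space satisfies
\[
\max_j|z_j|\le\sqrt{d/n}\,\|z\|.
\]
Equivalently, the orthogonal projections onto these spaces have diagonal entries at most $d/n$. Thus $r\le d$, and $d$ is the product $\mu r$ of the matrix completion literature. In the next two theorems, $\hat A$ is the estimator of Section \ref{sec:main} with the maximum norm as its loss. It uses only $Y$, $d$ and a crude upper bound on $\|A\|_F$.

\begin{theorem}\label{thm:indep}
For all $\alpha,\eps>0$ there is $C_0>0$ such that the following holds. Let $A$ be $d$-incoherent. Let the entries of $E$ be independent, with $|E_{ij}|\le K$ and
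\begin{equation}\label{eq:edge}
\min\{\Prob(E_{ij}\le-K+x),\ \Prob(E_{ij}\ge K-x)\}\ge\alpha x/K\qquad(0<x\le K).
\end{equation}
Then, with probability at least $1-\eps$,
\[
\|\hat A-A\|_F\le C_0Kd^{12}.
\]
On the same event, $|\hat\sigma_i-\sigma_i|\le C_0Kd^{12}$ for all $i$, and $\sin\angle(V_S,\hat V_S)\le3C_0Kd^{12}/\delta_S$ for all $S$.
\end{theorem}

The dimension does not appear, even through a logarithm. For bounded $d$, singular values of constant size are detected under noise of norm $\sqrt n$. The laws of the entries are unknown, may differ from one another, and need not be centered.

The standard source of uniform noise is rounding. Actual rounding errors, however, are a deterministic function of $A$. Our second result deals with them directly.

\begin{theorem}\label{thm:round0}
For every $r\ge3$ and $0<\rho\le1/2$ there are $d,\Delta_0,C_0,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\Delta\le\Delta_0$. Let $A_{ij}=f_i\cdot g_j$, where the $2n$ vectors $f_i,g_j\in\R^r$ are independent. Assume that each is uniform on its own axis-parallel cube of side $\rho$, contained in $\{x:\rho\le\|x\|_\infty\le1\}$. Let $Y_{ij}$ be the multiple of $\Delta$ nearest to $A_{ij}$. Then, with probability at least $1-1/n$,
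\[
\|\hat A-A\|_F\le C_0\Delta\log n.
\]
\end{theorem}

A typical entry is therefore recovered to within $O(\Delta\log n/n)$. This is almost $\log_2n$ bits more than were stored. No dither is used, and the precision does not grow with $n$.

The errors here do not resemble independent noise. Suppose that all the cubes coincide and that $\Delta\le\rho^2$ is fixed. By continuity, the rounding error of $f\cdot g$ is at least $\Delta/8$ on a product of two open subsets of the cube. Hence $\|E\|$ is of order $n$ with high probability.

\subsection{Preliminaries: Models of noise}
Both theorems come from one deterministic property. Suppose that $|E_{ij}|\le K$, and that a candidate $X$ satisfies $|X_{ij}-Y_{ij}|\le K$. Where $E_{ij}$ is close to $-K$, the entry $X_{ij}$ cannot be much larger than $A_{ij}$. Where $E_{ij}$ is close to $K$, it cannot be much smaller. We ask that these two sets of positions be well spread.

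Let $J$ be the all-ones matrix, let $x_\pm=\max\{\pm x,0\}$, and let $H_i$ denote the $i$th row of a matrix $H$.

\begin{definition}\label{def:pin}
A set $\cC$ of matrices containing $A$ \emph{$(\lambda,t)$-pins the rows of $A$} if there are matrices $P,N$ with nonnegative entries for which, writing
\[
\pi_i(z):=\frac1n\sum_{j=1}^n\bigl(P_{ij}(z_j)_++N_{ij}(z_j)_-\bigr),
\]
the following conditions hold.
\begin{itemize}
\item[(P1)] $\|P-J\|\le\lambda n$ and $\|N-J\|\le\lambda n$.
\item[(P2)] $\pi_i(z)\ge\frac1{2n}\sum_j|z_j|$ for all $i$ and all $z$ in the row space of $A$.
\item[(P3)] $\frac1n\sum_i\pi_i(X_i-A_i)^2\le t^2$ for all $X\in\cC$.
\end{itemize}
We say that $\cC$ \emph{$(\lambda,t)$-pins $A$} if this also holds after transposing $A$ and $\cC$, possibly with other weights.
\end{definition}

The weights are used only in the analysis, and the estimator does not know them. They may be supported on very few entries. The next definition takes advantage of this, and also allows us to observe $Y$ only on a set $\Omega$ of positions.

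\begin{definition}\label{def:sat}
Let $\tau\ge0$, $a>0$ and $0<\bar q\le1/2$. A random pair $(E,\Omega)$ is \emph{$(\tau,a,\bar q)$-saturated} if there are $K\ge 0$ and independent variables $\omega_{ij}$, uniform on $[0,1]$, such that almost surely $|E_{ij}|\le K$ on $\Omega$ and
\begin{align*}
\omega_{ij}\le\bar q\quad&\Longrightarrow\quad(i,j)\in\Omega\ \text{ and }\ E_{ij}\le-K+\tau\omega_{ij}^a,\\
1-\omega_{ij}\le\bar q\quad&\Longrightarrow\quad(i,j)\in\Omega\ \text{ and }\ E_{ij}\ge K-\tau(1-\omega_{ij})^a.
\end{align*}
\end{definition}

An adversary who sees $A$ and all the $\omega_{ij}$ may choose the other entries of $E$ in $[-K,K]$, or hide them. Representing each entry by its quantile function shows that the noise in Theorem \ref{thm:indep} is $(K/\alpha,1,\alpha)$-saturated. Conditional quantile functions give the same conclusion if \eqref{eq:edge} holds for each entry conditionally on the preceding ones. Revealing each entry independently with probability $p$ replaces $\alpha$ by $\alpha p$.

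\section{Main results}\label{sec:main}

For a vector or matrix $x$, let $\av{x}{1}$ be the average of the absolute values of its entries, and let $\av{x}{2}$ be their root mean square. In particular, $\|H\|_F=n\av{H}{2}$.

Given a matrix $B$ and $h>0$, let $\cT(B,h)$ be the set of matrices $X$ with the following properties.
\begin{itemize}
\item[(T1)] $\av{X-B}{2}\le h$ and $\|X-B\|_*\le\sqrt{2d}\,nh$.
\item[(T2)] There are an $n\times n$ matrix $W$, with rows of norm at most $\sqrt{d/n}$, and a vector $u$ with $\av{u}{2}\le\sqrt d\,h$, such that
\[
|X_{ij}-(WB)_{ij}|\le u_j\qquad\text{for all }i,j.
\]
\item[(T3)] Condition (T2) holds for $X^\T$ and $B^\T$.
\end{itemize}
This set is compact and convex, and it has a semidefinite representation of polynomial size.

\medskip\noindent\textbf{The estimator.}
Fix a convex loss $\Phi:\R^{n\times n}\to\R$ and a positive number $R\ge\|A\|_F$. Put $B_0=0$ and $h_m=2^{-m}R/n$. For $m=0,1,\dots$:
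\begin{enumerate}
\item let $X^{(m)}$ minimize $\Phi$ over $\cT(B_m,h_m)$, or let $X^{(m)}=B_m$ if that set is empty;
\item let $B_{m+1}$ be a best approximation of $X^{(m)}$ of rank at most $d$ in Frobenius norm.
\end{enumerate}
Set $\hat A=\lim_mB_m$. We will see that $\|B_m-\hat A\|_F\le2^{2-m}R$ always holds. For our losses, accuracy $\eta$ thus costs $O(\log(R/\eta))$ semidefinite programs and singular value decompositions, which we treat as exact operations. The error bounds do not depend on $R$.

\begin{theorem}\label{thm:main}
Let $c_0=10^{-8}$. Suppose that $A$ is $d$-incoherent and that $\cC=\{X:\Phi(X)\le\Phi(A)\}$ $(\lambda,t)$-pins $A$, with $\lambda\le c_0d^{-4}$. Then
\[
\|\hat A-A\|_F\le Cd^{7/2}nt.
\]
The same bound holds with any $d$-incoherent matrix in $\cC$ in place of $\hat A$.
\end{theorem}

Until Section \ref{sec:app}, we use the loss
\begin{equation}\label{eq:loss}
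\Phi(X)=\max_{(i,j)\in\Omega}|X_{ij}-Y_{ij}|,
\end{equation}
where $\Omega$ contains all positions unless we say otherwise. By the last sentence of Theorem \ref{thm:main}, the upper bounds below also hold for a best $d$-incoherent approximation of $Y$ in this loss.

\begin{theorem}\label{thm:sat}
For all $a,\eps>0$ there is $C_0>0$ such that the following holds. Let $A$ be a fixed $d$-incoherent matrix, and let $(E,\Omega)$ be $(\tau,a,\bar q)$-saturated, with $n\bar q\ge C_0d^8\log n$. Then, with probability at least $1-\eps$,
\[
\|\hat A-A\|_F\le C_0\,\tau\,d^{7/2+8a}\,n^{1-a}.
\]
\end{theorem}

Thus only $O(d^8\log n)$ entries of the noise in each row have to be random. The bound is free of $n$ when $a=1$. For fixed $\tau$ and $d$, it is $o(\sqrt n)$ whenever $a>1/2$.

We next give the general form of Theorem \ref{thm:round0}, which is the case $A_0=0$, $d_0=1$. Only one component of the matrix needs to be generic. The rest may have arbitrary singular values.

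\begin{theorem}\label{thm:round}
Let $A_0$ be a fixed $d_0$-incoherent matrix, let $s\ge3$, and let $0<\rho\le1/2$. Let $f_i,g_j\in\R^s$ be independent, each uniform on an axis-parallel cube of side $\rho$ contained in $\{x:\rho\le\|x\|_\infty\le1\}$. Put
\[
A_{ij}=(A_0)_{ij}+f_i\cdot g_j,\qquad d=\lceil128\,sd_0/\rho^2\rceil,
\]
and let $Y_{ij}$ be the multiple of $\Delta$ nearest to $A_{ij}$. If $0<\Delta\le c\rho^3d^{-8}$ and $n\ge Cd^8\log n$, then, with probability at least $1-1/n$,
\[
\|\hat A-A\|_F\le Cd^{12}\Delta\log n.
\]
\end{theorem}

The main example in \cite{OVW} is noise with entries $\pm1$. For such noise, the concentration property introduced there, with exponent $2$, already implies exact recovery.

\begin{corollary}\label{cor:sign}
Let $A$ be a fixed $d$-incoherent matrix. Let $E$ have possibly dependent entries $\pm1$, and suppose that $\Prob(|u^\T Ev|>x)\le C_1e^{-c_1x^2}$ for all unit vectors $u,v$ and all $x>0$. There is $C_0$, depending only on $C_1$ and $c_1$, such that $\Prob(\hat A=A)\ge1-1/n$ whenever $n\ge C_0d^8$.
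\end{corollary}

For uniform noise, on the other hand, the error cannot tend to zero with $n$.

\begin{proposition}\label{prop:lower}
Let the entries of $E$ be independent and uniform on $[-K,K]$, and let $1\le d\le n$. For every estimator $\tilde A$ there is a $d$-incoherent matrix $A$ of rank one such that $\|\tilde A-A\|\ge K\sqrt d/8$ with probability at least $1/7$.
\end{proposition}

\begin{remark}
For bounded $d$, the error bound for $\hat A$ in Theorem \ref{thm:indep} is therefore optimal up to a constant factor. We do not determine the right power of $d$, and we expect ours to be far from it. We do not know whether the logarithm in Theorem \ref{thm:round} is needed. Some genericity is needed there, since $0$ and $(\Delta/4)J$ are rounded to the same matrix.
\end{remark}

\subsection{Related results}
The bound \eqref{eq:ovw} has been sharpened for Gaussian noise in \cite{OVW2,Wang}, and the effect of unequal variances is studied in \cite{LWW}. These papers concern the singular vectors or eigenvectors of $Y$ itself, and their bounds retain the dimension. For non-Gaussian noise with a smooth density, it helps to transform the entries first \cite{PWBM}. Montanari, Ruan and Yan \cite{MRY} identified the resulting minimax spectral error as asymptotically $\sqrt{n/I}$, where $I$ is the Fisher information. In particular, boundedness alone cannot give Theorem \ref{thm:indep}.

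In problems with few parameters, it is well known that a sharp edge in the noise improves the usual square root rate. See \cite{CV} for location, \cite{YN} for regression in the maximum norm, and \cite{RG,PW} for consistent reconstruction, from which we take the loss \eqref{eq:loss}. In those problems the design is known and the fit is convex. Here both factors of $A$ are unknown, and low rank approximation in the maximum norm is NP-hard in general \cite{GS}. Results on quantized matrix completion, such as \cite{DPBW,CNW}, use random noise or dither before quantization. We know of no earlier recovery bound for undithered rounding that is logarithmic in $n$.

Expanders were used for matrix completion in \cite{HSS,BJ}. The tensor square argument in Lemma \ref{lem:l1} is adapted from Heiman, Schechtman and Shraibman \cite{HSS}. The general plan of making progress on most of the matrix, repairing exceptional rows and columns, and iterating also appears in the work of Kelner, Li, Liu, Sidford and Tian \cite{KLLST}, who use fresh random samples. In our setting the informative positions are unknown, each gives only an inequality, and fresh randomness is not available. We compare with other work on matrix completion in Section \ref{sec:app}.

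\section{Overview and outline}

Suppose that $B$ approximates $A$ with root mean square error $h$, and let $H=X-A$ with $X\in\cC\cap\cT(B,h)$. We want to show that $\av{H}{2}\le h/4$.

Condition (P3) controls the positive part of $H$ on one weighted graph, and the negative part on another. By (P1) and the bound on $\|H\|_*$, the averages of $H$ over the two graphs nearly agree. This forces $|H_{ij}|$ to be small on average over both graphs, and then over the whole matrix.

The remaining danger is that $H$ is concentrated on a few rows or columns. Conditions (T2) and (T3) exclude this. By (T2), each row of $H$ equals a vector in the row space of $A$, up to an error whose bound depends only on the column. Condition (P2) estimates that vector by an average of these bounds, and expansion makes the averages almost the same for all rows. Doing this in both directions leaves the minimum of a row error and a column error. Such a minimum has a bounded fourth moment, although each error has only a bounded second moment. This gain in integrability turns the $L^1$ estimate into an $L^2$ estimate at no cost in $n$.

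Section \ref{sec:tools} collects the tools, and Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:pin} verifies the pinning property for our noise models and proves the lower bound. Section \ref{sec:app} treats matrix completion.

\section{Preliminary tools}\label{sec:tools}

Let $z$ lie in the row or column space of a $d$-incoherent matrix. Since $\|z\|^2\le\max_j|z_j|\sum_j|z_j|$, we have
\begin{equation}\label{eq:flat}
\sqrt{n/d}\,\|z\|\le\sum_j|z_j|,\qquad\max_j|z_j|\le d\av{z}{1}.
\end{equation}

\begin{lemma}\label{lem:member}
If $A$ is $d$-incoherent, $B$ has rank at most $d$, and $\av{A-B}{2}\le h$, then $A\in\cT(B,h)$.
\end{lemma}

\begin{proof}
The rank of $A-B$ is at most $2d$, which gives (T1). Let $W$ be the orthogonal projection onto the column space of $A$. Its rows have norm at most $\sqrt{d/n}$, and $A-WB=W(A-B)$. Thus (T2) holds with $u_j=\sqrt{d/n}\,\|(A-B)e_j\|$. Condition (T3) follows by transposition.
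\end{proof}

\begin{lemma}\label{lem:l1}
Assume (P1) and (P3). Let $X\in\cC$, $H=X-A$ and $\nu=\|H\|_*/n$. Then
\[
\av{H}{1}^2\le\nu(t+2\lambda\nu).
\]
\end{lemma}

\begin{proof}
Put $M=(P+N)/2$. The identities $|x|=2x_+-x=2x_-+x$ give
\[
\sum_{i,j}M_{ij}|H_{ij}|=n\sum_i\pi_i(H_i)+\tfrac12\langle N-P,H\rangle\le n^2(t+\lambda\nu).
\]
By the singular value decomposition, $H_{ij}=x_i\cdot y_j$ for vectors with $\sum_i\|x_i\|^2=\sum_j\|y_j\|^2=\|H\|_*$. Define
\[
Q_{ij}=\frac{H_{ij}^2}{\|x_i\|\|y_j\|}=\frac{x_i\otimes x_i}{\|x_i\|}\cdot\frac{y_j\otimes y_j}{\|y_j\|},
\]
with $0/0=0$. Then $0\le Q_{ij}\le|H_{ij}|$. The second expression writes $Q$ as a product of two matrices of Frobenius norm $\|H\|_*^{1/2}$, so $\|Q\|_*\le\|H\|_*$. Hence
\[
\sum_{i,j}Q_{ij}\le\langle M,Q\rangle+\|J-M\|\|Q\|_*\le n^2(t+2\lambda\nu).
\]
By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_{i,j}|H_{ij}|\Bigr)^2\le\sum_{i,j}\|x_i\|\|y_j\|\cdot\sum_{i,j}Q_{ij}\le n^2\nu\cdot n^2(t+2\lambda\nu).\qedhere
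\]
\end{proof}

The remaining lemmas are probabilistic and are not needed for Theorem \ref{thm:main}.

\begin{lemma}[Chernoff bounds \cite{Tropp}]\label{lem:chernoff}
Let $S_i$ be independent positive semidefinite $m\times m$ matrices with $\|S_i\|\le L$. For $x>0$, with probability at least $1-me^{-x}$,
\[
\Bigl\|\sum_iS_i\Bigr\|\le C\Bigl(\Bigl\|\sum_i\E S_i\Bigr\|+Lx\Bigr).
\]
If $\sum_i\E S_i=I$, then $\sum_iS_i\succeq I/2$ with probability at least $1-me^{-1/(8L)}$.
\end{lemma}

\begin{lemma}\label{lem:trim}
Let $1\le k\le n$. Form a bipartite graph on $n+n$ vertices by including each edge independently with probability $k/n$. Delete all edges that meet a vertex of degree greater than $2k+1$. Let $M$ be $n/k$ times the $n\times n$ adjacency matrix of what remains. Then $\|M-J\|\le Cn/\sqrt k$ with probability at least $1-n^{-2}-ke^{-k/3}$.
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 1.1]{LLV}. Consider a graph on $n'$ vertices with independent edges whose largest probability is $D/n'$. With probability at least $1-(n')^{-2}$, deleting the edges at any set of at most $10n'/D$ vertices leaves an adjacency matrix within $C(\sqrt D+\sqrt{D'})$, in norm, of the original expectation. Here $D'$ is the new maximum degree.

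We have $n'=2n$, $D=2k$ and $D'\le2k+1$. A given vertex has degree greater than $2k$ with probability at most $e^{-k/3}$. By Markov's inequality, there are more than $10n/k$ such vertices with probability at most $ke^{-k/3}$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $(\xi_j,\varphi_j)$, $1\le j\le n$, be independent pairs, where $\xi_j$ is a scalar and $\varphi_j$ is a vector. Suppose that
\[
0\le\xi_j\le n/k,\qquad\E\xi_j\le2,\qquad\|\varphi_j\|^2\le d/n,\qquad k\ge Cd^2.
\]
Then, with probability at least $1-e^{-ck/d^2}$, every vector $w$ satisfies
\[
\Bigl|\sum_j\bigl(\xi_j(w\cdot\varphi_j)_+-\E\,\xi_j(w\cdot\varphi_j)_+\bigr)\Bigr|\le\frac1{100}\sqrt{n/d}\,\|w\|.
\]
\end{lemma}

\begin{proof}
Let $\Theta$ be the supremum of the left side over $\|w\|\le1$. We have $\sum_j\E\|\xi_j\varphi_j\|^2\le v:=2nd/k$ and $\|\xi_j\varphi_j\|\le b:=\sqrt{nd}/k$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give, with independent random signs $\epsilon_j$,
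\[
\E\Theta\le4\E\Bigl\|\sum_j\epsilon_j\xi_j\varphi_j\Bigr\|\le4\sqrt v.
\]
For each $w$ in the unit ball, the summands are bounded by $b$ and their variances sum to at most $v$. Talagrand's inequality \cite{Massart} therefore gives $\Theta\le2\E\Theta+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$. Take $x=ck/d^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem:contract}
Assume the hypotheses of Theorem \ref{thm:main}. Let $B$ have rank at most $d$, and suppose that $\av{A-B}{2}\le h$ and $t\le c_0d^{-7/2}h$. Then every $X\in\cC\cap\cT(B,h)$ satisfies $\av{X-A}{2}\le h/4$.
\end{lemma}

\begin{proof}
Let $H=X-A$. Both $X$ and $A$ satisfy (T1), so $\|H\|_*/n\le3\sqrt d\,h$. Lemma \ref{lem:l1} yields
\begin{equation}\label{eq:l1}
\av{H}{1}^2\le3\sqrt d\,h\bigl(c_0d^{-7/2}h+6c_0d^{-7/2}h\bigr)=21c_0d^{-3}h^2.
\end{equation}

Take $W$ and $u$ from (T2), and put $Z=WA-A$. The rows of $Z$ lie in the row space of $A$. Since $H-Z=(X-WB)+W(B-A)$, we have
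\begin{equation}\label{eq:HZ}
|H_{ij}-Z_{ij}|\le y_j:=u_j+\sqrt{d/n}\,\|(A-B)e_j\|,\qquad\av{y}{2}\le2\sqrt d\,h.
\end{equation}
Let $\zeta=n^{-1}(P+N-2J)y$. By (P1), $\av{\zeta}{2}\le4\lambda\sqrt d\,h$. By (P2) and \eqref{eq:HZ},
\[
\tfrac12\av{Z_i}{1}\le\pi_i(Z_i)\le\pi_i(H_i)+\frac1n\bigl((P+N)y\bigr)_i=\pi_i(H_i)+2\av{y}{1}+\zeta_i.
\]
Put $b_i=2d(\pi_i(H_i)+|\zeta_i|)$. Combining the last inequality with \eqref{eq:flat} and \eqref{eq:HZ}, we obtain
\begin{equation}\label{eq:row}
|H_{ij}|\le8d^{3/2}h+b_i+y_j.
\end{equation}
Moreover, (P3) gives $\av{b}{2}\le2dt+8\lambda d^{3/2}h\le10c_0h$.

The same argument for the transposes gives nonnegative vectors $b',y'$, obeying the same norm bounds as $b,y$, such that
\begin{equation}\label{eq:col}
|H_{ij}|\le8d^{3/2}h+b_j'+y_i'.
\end{equation}
Now observe that
\[
\min\{y_i',y_j\}\le\sqrt{y_i'y_j}\le16dh+\frac{y_i'y_j}{64dh}.
\]
Taking the better of \eqref{eq:row} and \eqref{eq:col}, we find
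\[
|H_{ij}|\le24d^{3/2}h+F_{ij},\qquad F_{ij}:=b_i+b_j'+\frac{y_i'y_j}{64dh}.
\]
The matrix $(y_i'y_j)$ has $L^2$ norm $\av{y'}{2}\av{y}{2}\le4dh^2$. Therefore $\av{F}{2}\le20c_0h+h/16\le h/8$.

Finally, $|H_{ij}|\le\min\{|H_{ij}|,24d^{3/2}h\}+F_{ij}$. Together with \eqref{eq:l1}, this gives
\[
\av{H}{2}\le\bigl(24d^{3/2}h\av{H}{1}\bigr)^{1/2}+\frac h8\le\bigl(24\sqrt{21c_0}\bigr)^{1/2}h+\frac h8\le\frac h4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any $D$ of rank at most $d$, the choice of $B_{m+1}$ and the triangle inequality give
\begin{equation}\label{eq:trunc}
\av{B_{m+1}-D}{2}\le2\av{X^{(m)}-D}{2}.
\end{equation}
With $D=B_m$, condition (T1) shows that $\av{B_{m+1}-B_m}{2}\le2h_m$. Hence the limit $\hat A$ exists, and $\av{\hat A-B_m}{2}\le4h_m$.

Put $h_*=d^{7/2}t/c_0$. Suppose that $\av{A-B_m}{2}\le h_m$, as is true for $m=0$, and that $h_m\ge h_*$. By Lemma \ref{lem:member}, $A$ is feasible in step (1), so $X^{(m)}\in\cC$. Lemma \ref{lem:contract} and \eqref{eq:trunc} with $D=A$ give $\av{A-B_{m+1}}{2}\le h_{m+1}$. If $t=0$, the induction never stops, and $\hat A=A$. Otherwise, at the first $m$ with $h_m<h_*$, we get $\av{\hat A-A}{2}\le5h_m\le5h_*$.

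For the last assertion, let $X\in\cC$ be $d$-incoherent, with $h:=\av{X-A}{2}>0$. Lemma \ref{lem:member}, applied to $X$, shows that $X\in\cT(X,h)$. If $h\ge h_*$, then Lemma \ref{lem:contract} with $B=X$ would give $h\le h/4$. Thus $h<h_*$.
\end{proof}

\section{The pinning property}\label{sec:pin}

All our models are preserved by transposition, so we only verify that the rows are pinned. If $|E_{ij}|\le K$ on $\Omega$ and $X\in\cC$, then $H=X-A$ satisfies
\begin{equation}\label{eq:slack}
-(K-E_{ij})\le H_{ij}\le K+E_{ij}\qquad((i,j)\in\Omega).
\end{equation}

\subsection{Saturated noise}
A random graph that serves every row must have logarithmic degree, which would put a logarithm in the error. We avoid this by letting each row use the sparsest graph that suffices for it.

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Let $k_0=C_2d^8$, with $C_2$ large in terms of $\eps$. We choose $C_0$ afterwards. Put $k_m=2^mk_0$ and $q_m=k_m/n$ for $0\le m\le m_*$, where $m_*$ is the last index with $q_m\le\bar q$. Then $k_{m_*}\ge\frac12C_0d^8\log n$.

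Let $P^{(m)}$ and $N^{(m)}$ be the matrices given by Lemma \ref{lem:trim} for the graphs
\[
\{(i,j):\omega_{ij}\le q_m\}\qquad\text{and}\qquad\{(i,j):1-\omega_{ij}\le q_m\}.
\]
There are $O(\log n)$ levels, and $n\ge C_0\log 2$. So, with probability at least $1-\eps/6$,
\begin{equation}\label{eq:levels}
\|P^{(m)}-J\|,\ \|N^{(m)}-J\|\le Cn/\sqrt{k_m}\qquad\text{for all }m.
\end{equation}

Call row $i$ \emph{good at level $m$} if (P2) holds for this row with the weights $P^{(m)},N^{(m)}$. We claim that
\begin{equation}\label{eq:good}
\Prob(\text{row $i$ is not good at level }m)\le Ce^{-ck_m/d^2}.
\end{equation}
Consider the first graph. Let $\xi_j=1/q_m$ if $(i,j)$ is an edge and column $j$ has at most $2k_m$ other edges, and let $\xi_j=0$ otherwise. These variables are independent, and $0.9\le\E\xi_j\le1$. Except with probability $e^{-k_m/3}$, row $i$ has degree at most $2k_m$, and then $P^{(m)}_{ij}=\xi_j$ for all $j$.

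Apply Lemma \ref{lem:sample}, taking for $\varphi_j$ the rows of a matrix whose columns are an orthonormal basis of the row space of $A$. By \eqref{eq:flat}, except with probability $e^{-ck_m/d^2}$, every $z$ in that space satisfies
\[
\sum_j\xi_j(z_j)_+\ge0.9\sum_j(z_j)_+-0.01\sum_j|z_j|.
\]
Adding the same estimate for the second graph and $-z$ proves \eqref{eq:good}.

In particular, with probability at least $1-\eps/6$, every row is good at level $m_*$. Let $m(i)$ be the first level at which row $i$ is good, or $m_*$ if there is none. Take the $i$th rows of $P$ and $N$ from $P^{(m(i))}$ and $N^{(m(i))}$. On the two events above, (P2) holds, and \eqref{eq:levels} gives
\[
\|(P-J)x\|^2\le\sum_m\|(P^{(m)}-J)x\|^2\le\frac{Cn^2}{k_0}\|x\|^2
\]
for every $x$. The same is true of $N$. For large $C_2$, this is (P1) with $\lambda=c_0d^{-4}$.

The row sums of $P$ and $N$ are at most $3n$. By \eqref{eq:slack} and saturation, every $X\in\cC$ therefore satisfies $\pi_i(H_i)\le6\tau q_{m(i)}^a$. By \eqref{eq:good},
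\[
\E\,q_{m(i)}^{2a}\le q_0^{2a}\Bigl(1+C\sum_{m\ge1}4^{am}e^{-ck_{m-1}/d^2}\Bigr)\le C(a)\,q_0^{2a}.
\]
Markov's inequality gives (P3) with $t=C(a,\eps)\tau(d^8/n)^a$, except with probability $\eps/6$. We repeat the argument for the columns and apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Let $C'$ be the constant of Theorem \ref{thm:sat} for $a=1$. If $n\alpha\ge C'd^8\log n$, that theorem applies with $\tau=K/\alpha$. Otherwise $n\le C(\alpha,\eps)d^{17/2}$. In this case we take $P=N=J$, which shows that $\cC$ $(0,2K)$-pins $A$. Theorem \ref{thm:main} then bounds the error by $Cd^{7/2}nK\le C_0Kd^{12}$. The remaining assertions follow from Theorem \ref{thm:classical}.
\end{proof}

\subsection{Rounding errors}
We use the notation of Theorem \ref{thm:round}. Call a subset of $\R$ a \emph{$q$-comb} if it is a translate of $\Delta\mathbb Z+[0,q\Delta]$, where $0<q<1$. For $g,g'\in\R^s$, let
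\[
D(g,g')=\max_{a,b}|g(a)g'(b)-g(b)g'(a)|
\]
be the largest absolute value of a $2\times2$ minor.

\begin{lemma}\label{lem:comb}
Let $f$ be uniform on an axis-parallel cube of side $\rho\ge\Delta$ in $\R^s$, where $s\ge3$. Let $g,g'$ be fixed vectors whose $\ell^\infty$ norms lie in $[\rho,1]$, and let $\Gamma,\Gamma'$ be $q$-combs.
\begin{itemize}
\item[(a)] For every convex set $U$,
\[
|q^{-1}\Prob(f\cdot g\in\Gamma,\ f\in U)-\Prob(f\in U)|\le\Delta/\rho^2.
\]
\item[(b)] If $D(g,g')>0$, then
\[
|q^{-2}\Prob(f\cdot g\in\Gamma,\ f\cdot g'\in\Gamma')-1|\le\frac{C\Delta}{\rho D(g,g')}.
\]
\item[(c)] $\E\,D(g,f)^{-1}\le4/\rho^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $a$ with $|g(a)|\ge\rho$, and condition on the other coordinates of $f$. Then $f\cdot g$ is uniform on an interval of length at least $\rho^2$, and the event $f\in U$ corresponds to a subinterval $I$. The measure of $\Gamma\cap I$ differs from $q|I|$ by at most $q\Delta$.

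(b) Condition on all coordinates of $f$ except the two that give the largest minor. The pair $(f\cdot g,f\cdot g')$ is then uniform on a parallelogram of area $\rho^2D(g,g')$ and perimeter at most $6\rho$. Tile the plane by axis-parallel squares of side $\Delta$. The set $\Gamma\times\Gamma'$ fills exactly a proportion $q^2$ of each square. At most $C\rho/\Delta$ squares meet the boundary of the parallelogram, and each contributes an error of at most $q^2\Delta^2$ to the area of the intersection.

(c) Choose $a$ as in (a), choose two further indices $b$, and condition on $f(a)$. The two minors $g(a)f(b)-g(b)f(a)$ are independent and uniform on intervals of length at least $\rho^2$. So $\Prob(D(g,f)\le x)\le(2x/\rho^2)^2$, and integration gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Let $k=C_3d^8\log n$, with $C_3$ a large absolute constant, and let $q=k/n\le1/2$. Here $K=\Delta/2$. Define
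\[
P_{ij}=q^{-1}\mathbf 1\{E_{ij}\le-K+q\Delta\},\qquad N_{ij}=q^{-1}\mathbf 1\{E_{ij}\ge K-q\Delta\}.
\]
Up to a null set, each of these events says that $f_i\cdot g_j$ lies in a deterministic $q$-comb, which depends on $(A_0)_{ij}$. Below, \emph{with high probability} means with probability at least $1-n^{-2}$. We use a bounded number of such events.

\smallskip\noindent\emph{Condition (P3).}
Given $f_i$, the entries of $P_i$ are independent, and Lemma \ref{lem:comb}(a) shows that each is nonzero with probability at most $2q$. The same holds for $N_i$. With high probability, every row of $P$ and $N$ therefore has at most $4k$ nonzero entries. By \eqref{eq:slack}, (P3) holds with $t=8q\Delta$.

\smallskip\noindent\emph{Condition (P1).}
Let $F=P-J$, and let $\E_f$ denote expectation with all the $g_j$ fixed. Put
\[
b_{jl}=\min\Bigl\{\frac1q,\ \frac{\Delta}{\rho D(g_j,g_l)}\Bigr\},
\]
so that $b_{jj}=1/q$. Parts (a) and (b) of Lemma \ref{lem:comb}, together with the bound $\E_fP_{ij}P_{il}\le2/q$, give
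\[
|\E_fF_{ij}F_{il}|\le C(b_{jl}+\Delta/\rho^2).
\]
Given $g_j$, the variables $b_{jl}$ with $l\ne j$ are independent. They are at most $1/q$, and by Lemma \ref{lem:comb}(c) their means are at most $4\Delta/\rho^3$. The scalar case of Lemma \ref{lem:chernoff} shows that, with high probability,
\[
\max_j\sum_lb_{jl}\le Cn\eta,\qquad\eta:=\frac{\Delta}{\rho^3}+\frac{\log n}{k}.
\]
Fix vectors $g_j$ with this property. The norm of a symmetric matrix is at most its largest absolute row sum. Viewing $F_i$ as a column vector, we get $\|\sum_i\E_fF_iF_i^\T\|\le Cn^2\eta$.

The vectors $F_i$ are now independent. Let $\bar F_i=F_i$ if $P_i$ has at most $4k$ nonzero entries, and let $\bar F_i=0$ otherwise. Then $\|\bar F_i\|^2\le5n^2/k$ and $\bar F_i\bar F_i^\T\preceq F_iF_i^\T$. Lemma \ref{lem:chernoff} gives $\|\sum_i\bar F_i\bar F_i^\T\|\le Cn^2\eta$ with high probability. On the event used for (P3), we have $\bar F_i=F_i$ for all $i$, so $\|P-J\|\le Cn\sqrt\eta$. The same argument applies to $N$. Our choices of $\Delta$ and $k$ ensure that $C\sqrt\eta\le c_0d^{-4}$.

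\smallskip\noindent\emph{Incoherence.}
Let $x_1,\dots,x_n$ be the rows of a matrix whose columns are an orthonormal basis of the row space of $A_0$. Every vector in the row space of $A$ has the form $z_j=w_0\cdot x_j+w_1\cdot g_j$. For fixed $(w_0,w_1)$, put $\kappa^2=\E\|z\|^2$. The variances of the coordinates show that $\kappa^2\ge n\rho^2\|w_1\|^2/12$. Consequently,
\[
|w_1\cdot g_j|\le\frac{\sqrt{12s}}{\rho\sqrt n}\,\kappa,\qquad\|w_0\|\le\Bigl(1+\frac{\sqrt{12s}}{\rho}\Bigr)\kappa,
\]
where the second inequality follows from the first by the triangle inequality. Hence $|z_j|\le8\rho^{-1}\sqrt{sd_0/n}\,\kappa$. After a fixed linear change of parameters, we may thus write $z_j=w\cdot\varphi_j$, where $\varphi_j$ is an affine function of $g_j$ and
\[
\sum_j\E\varphi_j\varphi_j^\T=I,\qquad\|\varphi_j\|^2\le\frac d{2n}.
\]
By Lemma \ref{lem:chernoff}, with high probability $\|z\|^2\ge\|w\|^2/2$ for all $w$. Then $|z_j|\le\sqrt{d/n}\,\|z\|$. The column space is handled in the same way, so $A$ is $d$-incoherent.

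\smallskip\noindent\emph{Condition (P2).}
Put $m(w)=\sum_j\E|w\cdot\varphi_j|$. The last display implies that $m(w)\ge\sqrt{n/d}\,\|w\|$. Fix $i$ and condition on $f_i$. Apply Lemma \ref{lem:comb}(a) to the random vector $g_j$ and the convex sets $\{w\cdot\varphi_j>x\}$, and integrate over $0\le x\le\sqrt{d/n}\,\|w\|$. This gives
\[
\sum_j\bigl|\E P_{ij}(w\cdot\varphi_j)_+-\E(w\cdot\varphi_j)_+\bigr|\le\frac{d\Delta}{\rho^2}\sqrt{n/d}\,\|w\|\le0.01\,m(w).
\]
The pairs $(P_{ij},\varphi_j)$ are conditionally independent and satisfy the hypotheses of Lemma \ref{lem:sample}. The same statements hold for $N$. Hence, with high probability, $n\pi_i(z)\ge0.96\,m(w)$ for all $i$ and $w$. Lemma \ref{lem:sample} with $\xi_j=1$ also gives $\sum_j|z_j|\le1.02\,m(w)$ for all $w$, with high probability. This proves (P2).

\smallskip
Theorem \ref{thm:main} now gives $\|\hat A-A\|_F\le Cd^{7/2}k\Delta\le Cd^{12}\Delta\log n$.
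\end{proof}

\subsection{Sign noise and the lower bound}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
Take $P=J-E$ and $N=J+E$. By \eqref{eq:slack}, (P3) holds with $t=0$. Also,
\[
n\pi_i(z)=\sum_j|z_j|-\sum_jE_{ij}z_j.
\]
Take union bounds over $1/4$-nets of the unit spheres of $\R^n$ and of the row space, which have at most $9^n$ and $9^d$ points. With probability at least $1-1/(2n)$, we get $\|E\|\le C'\sqrt n$ and $|\sum_jE_{ij}z_j|\le C'\sqrt{d+\log n}\,\|z\|$ for all $i$ and all $z$ in the row space. Here $C'$ depends only on $C_1,c_1$. For $n\ge C_0d^8$, the first bound gives (P1) with $\lambda=c_0d^{-4}$, and the second, with \eqref{eq:flat}, gives (P2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use Assouad's method. Let $m=\lceil n/d\rceil\le2n/d$ and $h=K/(2m)$. Choose $\theta$ uniformly from $\{-h,h\}^n$. Let the first $m$ rows of $A$ equal $\theta$, and let the others vanish. This matrix is $d$-incoherent.

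Only column $j$ of $Y$ carries information about $\theta_j$, and its two possible laws are within $mh/K=1/2$ in total variation. Let $\tilde\theta$ be the average of the first $m$ rows of $\tilde A$. Then $\Prob(\tilde\theta_j\theta_j\le0)\ge1/4$ for each $j$. With probability at least $1/7$, this event therefore occurs for at least $n/8$ indices. In that case,
\[
\|\tilde A-A\|\ge\sqrt m\,\|\tilde\theta-\theta\|\ge h\sqrt{mn/8}\ge K\sqrt d/8.
\]
For some fixed $\theta$, the probability of this inequality is at least $1/7$.
\end{proof}

\section{An application: Matrix completion with adversarial noise}\label{sec:app}

Suppose that each entry of $Y=A+E$ is revealed independently with probability $p$. We now assume nothing about $E$. It may be unbounded, and it may be chosen after the set $\Omega$ of revealed positions is known. Write $H_\Omega$ for the matrix that agrees with $H$ on $\Omega$ and vanishes elsewhere. The natural size of the error is $p^{-1/2}\|E_\Omega\|_F$, as the example in which $E$ is a multiple of $A$ suggests.

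For nuclear norm minimization, Cand\`es and Plan \cite{CP} proved a bound that is larger than this by a factor of order $\sqrt n$. Krahmer and St\"oger \cite{KS} showed that a dimensional factor is inherent in the descent cone analysis of that program. The bounds of Keshavan, Montanari and Oh \cite{KMO} avoid this factor but depend on $\sigma_1/\sigma_r$. The results of \cite{KLLST} need no condition number, and they concern noise that is fixed before the sampling. Theorem \ref{thm:main} gives a bound with none of these three restrictions.

\begin{theorem}\label{thm:completion}
Let $A$ be $d$-incoherent, and let $pn\ge Cd^8\log n$. With probability at least $1-1/n$, the set $\Omega$ has the following property. For every matrix $E$, the estimator with loss $\Phi(X)=\|(X-Y)_\Omega\|_F$ satisfies
\[
\|\hat A-A\|_F\le Cd^{7/2}\,\frac{\|E_\Omega\|_F}{\sqrt p}.
\]
\end{theorem}

\begin{proof}
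Put $k=pn$ and $P=N=J_\Omega/p$. Except with probability $2ne^{-k/3}$, every row and column contains at most $2k$ positions of $\Omega$. In that case Lemma \ref{lem:trim} deletes no edges, and it gives (P1) with $\lambda\le c_0d^{-4}$. Lemma \ref{lem:sample} and \eqref{eq:flat} give (P2) for all rows and columns, as in the proof of \eqref{eq:good}. These events do not involve $E$, and they hold together with probability at least $1-1/n$.

If $\Phi(X)\le\Phi(A)$ and $H=X-A$, then $\|H_\Omega\|_F\le2\|E_\Omega\|_F$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_i\pi_i(H_i)^2=\frac1n\sum_i\Bigl(\frac1k\sum_{j:(i,j)\in\Omega}|H_{ij}|\Bigr)^2\le\frac{2\|H_\Omega\|_F^2}{nk}\le\frac{8\|E_\Omega\|_F^2}{pn^2}.
\]
Thus (P3) holds with $nt=\sqrt{8/p}\,\|E_\Omega\|_F$, and the same is true for the columns. Theorem \ref{thm:main} completes the proof.
\end{proof}

The price is again in the power of $d$. Without noise, $pn\ge Cd\log n$ is known to suffice for efficient recovery \cite{Hariri}. We do not know whether Theorem \ref{thm:completion} holds at that sampling rate.

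\end{document}
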